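\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[On the benefit of outdated directions]
{On the benefit of outdated directions for the Nadaraya-Watson estimator driven by recursive SIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recursive Nadaraya-Watson estimator of Bercu, Nguyen and Saracco projects each observation on the sliced inverse regression direction available at its arrival, and never revises this projection. We show that this computational shortcut has a statistical advantage. Under moment conditions, and as soon as the index has a density, the estimator converges almost surely at almost every point. This holds for any measurable link function and any bandwidth $n^{-\alpha}$ with $0<\alpha<1$. The property can be lost if the sample is projected again on the current direction. For independent Gaussian and binary covariates, it is lost exactly when $\alpha>1/2$ and at most three covariates are Gaussian. We obtain the corresponding results for prediction.
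\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper deals with the estimation of the link function $f$ in the model
\begin{equation}\label{MODEL}
Y_n=f(\theta'X_n)+\veps_n,
\end{equation}
where the covariates $X_n$ belong to $\dR^p$ and $\theta\neq0$ is unknown. Bercu, Nguyen and Saracco \cite{BNS} estimate $\theta$ by a recursive form $\wh\theta_n$ of sliced inverse regression (SIR) \cite{DL,LI}, and $f$ by
\begin{equation}\label{RNW}
\wh f_n(x)=\frac{\sum_{k=1}^nW_k(x)Y_k}{\sum_{k=1}^nW_k(x)},
\hspace{1cm}W_k(x)=K_{h_k}\bigl(x-\wh\theta_{k-1}^{\,\prime}X_k\bigr).
\end{equation}
Here $K_h=h^{-1}K(\cdot/h)$ and $h_k=k^{-\alpha}$ with $0<\alpha<1$. At time $n$, the $k$th observation is still projected on the outdated direction $\wh\theta_{k-1}$. A statistician who has stored the sample would rather use the reprojected estimator
\begin{equation}\label{BATCH}
\wt f_n(x)=\frac{\sum_{k=1}^nK_{h_k}(x-\wh\theta_n^{\,\prime}X_k)Y_k}{\sum_{k=1}^nK_{h_k}(x-\wh\theta_n^{\,\prime}X_k)},
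\end{equation}
or its usual version with $h_n$ in place of $h_k$. Is $\wh f_n$ only a cheap substitute for $\wt f_n$, or can it converge where $\wt f_n$ does not? We prove that $\wh f_n$ is strongly consistent without any regularity of $f$, whereas $\wt f_n$ may diverge at every $x\neq0$, even for Gaussian covariates and a link with values in $\{0,1\}$.

When the regressor is observed, consistency at almost every point for an arbitrary regression function is classical. We refer to Devroye \cite{DEV} and Greblicki, Krzy\.zak and Pawlak \cite{GKP}, and to Walk \cite{WALK} for the strong consistency of recursive estimators under a first moment. When the index is estimated, the pointwise results that we know all require a regular link. Theorem 3.1 of \cite{BNS} assumes that $f$ is Lipschitz and that $X_n$ has a positive and twice differentiable density. Smoothness is also assumed in the work of H\"ardle and Stoker \cite{HS}, in the theory of generated covariates of Mammen, Rothe and Schienle \cite{MRS}, and in the high-dimensional analysis of Sawaya, Uematsu and Imaizumi \cite{SUI}.

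There is a real obstacle to removing this assumption. For $\alpha>1/2$, the error on $\theta$ displaces the kernel window by many times its width. It is known from Littlewood \cite{LIT} and Nagel and Stein \cite{NS} that Lebesgue's differentiation theorem may fail along such windows. Our point is that \eqref{RNW} averages the displacements along the whole path of $(\wh\theta_k)$. Its effective kernel is thus a Brownian occupation density, whose width is comparable to the displacement. We prove a differentiation theorem for these random kernels by means of a square function and a Calder\'on-Zygmund decomposition, two standard tools \cite{STEIN}. The difficulty is that the kernel depends on the full covariate vector, whose conditional law given the index has no regularity. Brownian scaling allows us to handle this dependence by a Plancherel identity in a Hilbert space. Averages with independent random perturbations have been studied in ergodic theory, see Choi and Reinhold \cite{CR}.

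Section 2 describes the path of the SIR estimator. Section 3 contains the consistency theorems for $\wh f_n$. In Section 4, we determine on a family of designs exactly when $\wt f_n$ shares these properties. The proofs are gathered in Appendices A, B and C.

\section{ON THE PATH OF THE RECURSIVE SIR ESTIMATOR}

Let $(X,Y,\veps)$ be a generic observation and its noise. The range of $Y$ is cut into two slices $s_1,s_2$ of probabilities $p_1,p_2>0$. Let $m_j=\dE[X|Y\in s_j]$ and let $\Sigma$ be the covariance matrix of $X$. The recursion of \cite{BNS} computes
$$
\wh\theta_n=\Sigma_n^{-1}(m_{1,n}-m_{2,n}),
$$
where $\Sigma_n$ and $m_{j,n}$ are the empirical versions of $\Sigma$ and $m_j$. As long as this expression is undefined, $\wh\theta_n$ is any fixed vector. We also set $0/0=0$ in \eqref{RNW} and \eqref{BATCH}. SIR rests on the linear condition
$$
\dE[X|\theta'X]\ \text{is an affine function of}\ \theta'X,\leqno(\text{LC})
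$$
under which $\Sigma^{-1}(m_1-m_2)$ is collinear with $\theta$. As in \cite{BNS}, this vector fixes the scale of $\theta$ and $f$. Our hypotheses are the following.
\begin{itemize}
\item[$(\text{H}_1)$] The pairs $(X_n,\veps_n)$ are independent and identically distributed, $\veps$ is centered and independent of $X$, the matrix $\Sigma$ is positive definite, and $\theta=\Sigma^{-1}(m_1-m_2)\neq0$.
\item[$(\text{H}_2)$] The index $\theta'X$ has a density $g$.
\end{itemize}
Nothing is assumed on $g$, and $X$ itself need not have a density. The next lemma says that $\wh\theta_n$ follows a Brownian path backwards to its starting point $\theta$.

\begin{lem}\label{LEMSIR}
Assume $(\mathrm{LC})$, $(\mathrm{H}_1)$, $(\mathrm{H}_2)$ and $\dE\|X\|^a<\infty$ for some $a>4$. On an extension of the probability space, there is a Brownian motion $B$ in $\dR^p$, with positive definite covariance matrix $\Delta$, such that
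$$
\sup_{n\leq s\leq n+1}\|\wh\theta_n-\theta-B_{1/s}\|=o(n^{2/a-1})\hspace{1cm}\text{a.s.}
$$
\end{lem}

\begin{proof}See Appendix A.\end{proof}

\section{MAIN RESULTS}

From now on, the kernel $K$ is a Lipschitz probability density vanishing outside some interval $[-A,A]$. The link $f$ is any Borel function and $\alpha$ is any number in $(0,1)$.

\begin{thm}\label{THMLINK}
Assume $(\mathrm{LC})$, $(\mathrm{H}_1)$ and $(\mathrm{H}_2)$. Suppose that, for some $a>\max(4,2/(1-\alpha))$ and some $\delta>0$,
$$
\dE\|X\|^a<\infty\hspace{1cm}\text{and}\hspace{1cm}\dE\bigl[|Y|(1+\|X\|)^\delta\bigr]<\infty.
$$
Then, for almost every $x$ with respect to the law of $\theta'X$,
\begin{equation}\label{CVLINK}
\lim_{n\to\infty}\wh f_n(x)=f(x)\hspace{1cm}\text{a.s.}
\end{equation}
\end{thm}

\begin{proof}See Appendix B.\end{proof}

\begin{rem}
The condition on $Y$ holds if $Y$ has a moment of some order greater than $1$, or if $Y$ is integrable and $X$ is bounded. In comparison with Theorem 3.1 of \cite{BNS}, all the smoothness assumptions on the link and on the design are removed, while more moments of $X$ are required. An exceptional set of points is unavoidable, since the model only determines $f$ almost everywhere.
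\end{rem}

The regression function $f(\theta'u)$ does not depend on the scale chosen for $\theta$. It is estimated by $\wh f_n(\wh\theta_n^{\,\prime}u)$, which is the quantity displayed in the simulations of \cite{BNS}. Its convergence does not follow from \eqref{CVLINK}, as the point of evaluation moves and $f$ may be nowhere continuous.

\begin{thm}\label{THMPRED}
Assume $(\mathrm{LC})$, $(\mathrm{H}_1)$ and $(\mathrm{H}_2)$. Suppose that $g$ is bounded and that $X$ and $Y$ have moments of all orders. Then, for almost every $u$ with respect to the law of $X$,
\begin{equation}\label{CVPRED}
\lim_{n\to\infty}\wh f_n(\wh\theta_n^{\,\prime}u)=f(\theta'u)\hspace{1cm}\text{a.s.}
\end{equation}
\end{thm}

\begin{proof}See Appendix B.\end{proof}

\section{COMPARISON WITH THE REPROJECTED ESTIMATOR}

Let $1\leq q\leq p$. Suppose that $X$ has independent coordinates, the first $q$ being standard Gaussian and the others uniform on $\{-1,1\}$. Denote by $Z$ the first coordinate and consider the model
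$$
Y=F(Z)+\veps\leqno(\text{M})
$$
where $F$ is a bounded Borel function, $\veps$ is standard Gaussian and $s_1=(1/2,\infty)$. Here $\theta=(\mu,0,\ldots,0)'$ with $\mu=\dE[Z|Y\in s_1]-\dE[Z|Y\in s_2]$. We call $F$ admissible if $\mu\neq0$, and then $f(x)=F(x/\mu)$. By Theorems \ref{THMLINK} and \ref{THMPRED}, $\wh f_n$ satisfies \eqref{CVLINK} and \eqref{CVPRED} for every admissible $F$, whatever $p$, $q$ and $\alpha$.

\begin{thm}\label{THMBATCH}
In model $(\mathrm{M})$, let $\wt f_n$ be given by \eqref{BATCH}, or by its version with $h_n$ in place of $h_k$.
\begin{itemize}
\item[(a)] The estimator $\wt f_n$ satisfies \eqref{CVLINK} for every admissible $F$ if and only if $\alpha\leq1/2$ or $q\geq4$.
\item[(b)] It satisfies \eqref{CVPRED} for every admissible $F$ if and only if $\alpha\leq1/2$ or $q\geq4$ or $q=p$.
\end{itemize}
More precisely, if $\alpha>1/2$ and $q\leq3$, there is an admissible $F$ with values in $\{0,1\}$ such that almost surely, for all $x\neq0$,
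\begin{equation}\label{DIVLINK}
\liminf_{n\to\infty}\wt f_n(x)=0\hspace{1cm}\text{and}\hspace{1cm}\limsup_{n\to\infty}\wt f_n(x)=1.
\end{equation}
If moreover $q<p$, then almost surely, for all $u\in\dR^q\times\{-1,1\}^{p-q}$,
\begin{equation}\label{DIVPRED}
\limsup_{n\to\infty}\bigl|\wt f_n(\wh\theta_n^{\,\prime}u)-f(\theta'u)\bigr|\geq\frac12.
\end{equation}
\end{thm}

\begin{proof}See Appendix C.\end{proof}

\begin{rem}
The errors made on the $q-1$ irrelevant Gaussian coefficients blur the index, and this smooths $\wt f_n$. By Lemma \ref{LEMSIR}, they form a Brownian motion of dimension $q-1$. The smoothing breaks down often enough to cause divergence exactly when this motion is recurrent. If $q=p$, the divergence is due to the fluctuations of the length of $\wh\theta_n$, and it cancels in prediction. One binary covariate is enough to prevent this cancellation.
\end{rem}

\section*{Appendix A}
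\begin{center}{\small PROOF OF LEMMA \ref{LEMSIR}}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}

Let $\wt X=X-\dE[X]$, $\wt Z=\theta'\wt X$ and $J=\rI_{\{Y\in s_1\}}/p_1-\rI_{\{Y\in s_2\}}/p_2$. The estimator $\wh\theta_n$ is a smooth function of the empirical means of $X$, $XX'$, $\rI_{\{Y\in s_1\}}$ and $X\rI_{\{Y\in s_1\}}$. Taylor's formula and the law of the iterated logarithm give
$$
\wh\theta_n-\theta=\frac1n\sum_{k=1}^n\psi_k+O\Bigl(\frac{\log\log n}{n}\Bigr)\hspace{1cm}\text{a.s.}
$$
where the $\psi_k$ are independent copies of the centered vector
\begin{equation}\label{PSI}
\psi=(J-\wt Z)\Sigma^{-1}\wt X+(1-p_1p_2J^2)\theta.
\end{equation}

Let us check that its covariance matrix $\Delta$ is positive definite. Suppose that $v'\psi=0$ a.s. By (LC), $\dE[v'\Sigma^{-1}\wt X|\wt Z,\veps]=\beta\wt Z$ for some real $\beta$, so that
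$$
\beta(J-\wt Z)\wt Z+(1-p_1p_2J^2)v'\theta=0\hspace{1cm}\text{a.s.}
$$
On each slice, this is a polynomial in $\wt Z$. As $\wt Z$ has no atom, all its coefficients vanish, in particular the constant one. Then \eqref{PSI} gives $(J-\wt Z)v'\Sigma^{-1}\wt X=0$ a.s. Since $\wt Z\neq J$ a.s., we get $v=0$.

Einmahl's theorem \cite{EIN87,EIN89} states that the partial sums of independent and identically distributed centered vectors, with a finite moment of order $r>2$, can be coupled with a Brownian motion $\cW$ of the same covariance up to an almost sure error $o(n^{1/r})$. We apply it to $(\psi_k)$ with $r=a/2$. By time inversion, $B_t=t\cW_{1/t}$ is a Brownian motion with covariance $\Delta$, and $B_{1/s}=\cW_s/s$. Finally, the oscillation of $\cW_s/s$ on $[n,n+1]$ is $O(\sqrt{\log n}/n)$ a.s. \hfill$\square$

\section*{Appendix B}
\begin{center}{\small PROOFS OF THEOREMS \ref{THMLINK} AND \ref{THMPRED}}\end{center}
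\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

We may assume that $\delta\leq1/2$. Let $w(u)=(1+\|u\|)^\delta$ and $h_s=s^{-\alpha}$ for real $s>0$. In this appendix only, we replace $B$ by $0$ when $\alpha<1/2$. By Lemma \ref{LEMSIR} and the law of the iterated logarithm, there is in all cases a number $\kappa\in(0,1)$ such that
\begin{equation}\label{COUPLE}
\sup_{n\leq s\leq n+1}\|\wh\theta_n-\theta-B_{1/s}\|=o(n^{-2\kappa}h_n)\hspace{1cm}\text{a.s.}
\end{equation}
The effective kernel attached to a covariate value $u$ is the random probability density
$$
L_t(y,u)=\frac1t\int_0^tK_{h_s}(y-u'B_{1/s})\,ds.
$$
Fourier transforms are written $\wh D(\omega)=\int e^{i\omega x}D(x)dx$. We use Fubini's theorem without comment to exchange ``almost every $x$'' and ``almost surely''.

\subsection*{B.1. Two estimates}
In this subsection, $\alpha\geq1/2$ and $u$ is restricted to the set $\mathcal U=\{\|u\|\geq\rho\}$ for a fixed $\rho>0$. The constants $C$ depend only on $K,\alpha,\Delta,\delta,\rho$. Since $|1/s-1/s'|\geq|s-s'|/t^2$ for $s,s'\leq t$, any deterministic function $c$ with $|c|\leq1$ satisfies
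\begin{equation}\label{DECAY}
\dE\Bigl|\frac1t\int_0^tc(s)e^{i\omega u'B_{1/s}}ds\Bigr|^2
\leq\frac1t\int_\dR\exp\Bigl(-\frac{\omega^2u'\Delta u\,|r|}{2t^2}\Bigr)dr
\leq\frac{Ct}{\omega^2\|u\|^2}.
\end{equation}
This is the usual Fourier bound for local times, see Berman \cite{BER}.

Let $\Lambda(dz,du)=\Lambda_z(du)dz$ be a positive measure on $\dR\times\mathcal U$ with $\int w\,d\Lambda<\infty$. Set
$$
\gamma(z)=\Lambda_z(\mathcal U),\quad\gamma^*(z)=\int w\,d\Lambda_z,\quad
T_t\Lambda(x)=\int L_t(x-z,u)\Lambda(dz,du).
$$
We compare $T_t\Lambda$ with the deterministic function
$$
\overline T_t=\frac1t\int_0^tK_{h_s}*\varphi_{1/s}*\gamma\,ds,
$$
where $\varphi_v$ is the $\mathcal N(0,v)$ density. As $K_{h_s}*\varphi_{1/s}\leq C\varphi_{2/s}$ for $s\geq1$, we have
\begin{equation}\label{CENTER}
\lim_{t\to\infty}\overline T_t(x)=\gamma(x)
\end{equation}
at every Lebesgue point of $\gamma$. Finally, let
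$$
\ell_t=t^{-1/2}+\sup_{r\leq2/t}\|B_r\|\hspace{1cm}\text{and}\hspace{1cm}M_t=\sqrt t\,\ell_t.
$$
The law of $M_t$ does not depend on $t$ and has moments of all orders.

\begin{lem}\label{LEMSQUARE}
If $\gamma^*\in L^2(\dR)$, then for all $R\geq1$,
$$
\dE\int_0^\infty\!\!\int_\dR\sup_{|y-x|\leq R\ell_t}|T_t\Lambda(y)-\overline T_t(x)|^2\,dx\,\frac{dt}t\leq CR^2\|\gamma^*\|_2^2.
$$
\end{lem}

\begin{proof}
By the Cauchy-Schwarz inequality,
$$
\int\sup_{|y-x|\leq R\ell_t}|\overline T_t(y)-\overline T_t(x)|^2dx\leq2R^2\ell_t^2\|\partial_x\overline T_t\|_2^2
\leq R^2\ell_t^2\int\omega^2e^{-\omega^2/t}|\wh\gamma(\omega)|^2d\omega.
$$
As $\dE[\ell_t^2]=C/t$, this term contributes at most $CR^2\|\gamma\|_2^2$. It remains to deal with $D_t=T_t\Lambda-\overline T_t$.

For any continuous integrable $D$ and any $M\geq1$,
\begin{equation}\label{SOBOLEV}
\int\sup_{|y-x|\leq M/\sqrt t}|D(y)|^2dx\leq CM\int\Bigl(1+\frac{|\omega|}{\sqrt t}\Bigr)^{3/2}|\wh D(\omega)|^2d\omega.
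\end{equation}
Indeed, scaling and covering reduce this to $t=M=1$. Let $D^{j}$ be the part of $D$ with spectrum in $[j,j+1)$. After multiplication by a unimodular factor, its $H^1$ norm is at most $C\|D^j\|_2$. By Sobolev's inequality, the left-hand side of \eqref{SOBOLEV} is then at most $C(\sum_j\|D^j\|_2)^2$, and the Cauchy-Schwarz inequality gives \eqref{SOBOLEV}.

Let $\pi_\omega(t)=M_t(1+|\omega|/\sqrt t)^{3/2}$. In view of \eqref{SOBOLEV}, it suffices to prove that
\begin{equation}\label{GOAL}
\int_\dR\dE\int_0^\infty\pi_\omega(t)|\wh D_t(\omega)|^2\frac{dt}t\,d\omega\leq C\|\gamma^*\|_2^2.
\end{equation}
We first remove the bandwidth. Set
$$
\Psi_\omega(t)=\frac1t\int_0^t\!\int e^{i\omega z}\bigl(e^{i\omega u'B_{1/s}}-e^{-\omega^2/(2s)}\bigr)\Lambda(dz,du)\,ds.
$$
Then $\wh D_t(\omega)$ is the same integral with the additional factor $\wh K(\omega h_s)$. Since $xK(x)$ is Lipschitz with compact support, $|s\,\partial_s\wh K(\omega h_s)|\leq C$. An integration by parts yields
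$$
|\wh D_t(\omega)|\leq|\Psi_\omega(t)|+C\int_0^1|\Psi_\omega(vt)|\,dv.
$$
As $\ell_t$ is nonincreasing, $\pi_\omega(t/v)\leq v^{-1/2}\pi_\omega(t)$ for $v\leq1$. Hence, by Minkowski's inequality,
\begin{equation}\label{HARDY}
\int_0^\infty\pi_\omega(t)|\wh D_t(\omega)|^2\frac{dt}t\leq C\int_0^\infty\pi_\omega(t)|\Psi_\omega(t)|^2\frac{dt}t.
\end{equation}

We now use scaling. Let $H$ be the $L^2$ space of the measure $\pi_1(t)\,d\dP\,dt/t$, and let
$$
\chi_u(t)=\frac1t\int_0^t\bigl(e^{iu'B_{1/s}}-e^{-1/(2s)}\bigr)ds.
$$
For $\omega\neq0$, the process $(\omega B_{r/\omega^2})_{r\geq0}$ has the same law as $B$. The quantities $\pi_\omega(\omega^2t)$ and $\Psi_\omega(\omega^2t)$ are equal to $\pi_1(t)$ and $\int e^{i\omega z}\chi_u(t)\Lambda(dz,du)$ computed with this process. Therefore
\begin{equation}\label{SCALING}
\dE\int_0^\infty\pi_\omega(t)|\Psi_\omega(t)|^2\frac{dt}t
=\Bigl\|\int_\dR e^{i\omega z}\Bigl(\int\chi_u\,\Lambda_z(du)\Bigr)dz\Bigr\|_H^2.
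\end{equation}
The point is that neither $H$ nor $\chi_u$ depends on $\omega$.

We have $|\chi_u|\leq2$. Moreover $\dE|\chi_u(t)|^2\leq Ct$ for $t\leq1$ by \eqref{DECAY}, while comparing both exponentials with $1$ gives $\dE|\chi_u(t)|^2\leq C(1+\|u\|)^2/t$. By H\"older's inequality, $\dE[M_t|\chi_u(t)|^2]\leq C(\dE|\chi_u(t)|^2)^{7/8}$. Thus
$$
\|\chi_u\|_H^2\leq C\int_0^1t^{7/8-3/4}\frac{dt}t+Cw(u)^2\int_1^\infty t^{-\delta}\frac{dt}t\leq Cw(u)^2.
$$
Consequently, the $H$-valued function $z\mapsto\int\chi_u\Lambda_z(du)$ has norm at most $C\gamma^*(z)$. Plancherel's identity for this function, together with \eqref{HARDY} and \eqref{SCALING}, proves \eqref{GOAL}.
\end{proof}

\begin{lem}\label{LEMHORM}
For all $u\in\mathcal U$, $\eta>0$ and $|e|\leq\eta$,
$$
\dE\int_1^\infty\!\!\int_{|y|\geq2\eta}|L_t(y-e,u)-L_t(y,u)|\,dy\,\frac{dt}t\leq C.
$$
\end{lem}

\begin{proof}
Fix $t\geq1$, let $\lambda=\|u\|/\sqrt t$ and denote by $d(y)$ the integrand. Since $\alpha\geq1/2$ and $\|u\|\geq\rho$, we have $\dE\int|y|L_t(y,u)dy\leq C\lambda$. So, for all $r\geq2\eta$,
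$$
\dE\int_{|y|\geq r}d(y)\,dy\leq\frac{C\lambda}r.
$$
On the other hand, by Plancherel's identity and \eqref{DECAY},
$$
\dE\int d(y)^2dy\leq C\int\frac{\min(1,\omega^2\eta^2)}{\omega^2\lambda^2}\,d\omega\leq\frac{C\eta}{\lambda^2},
$$
which gives $\dE\int_{|y|\leq r}d(y)dy\leq C\sqrt{r\eta}/\lambda$. We take $r=2\eta$ if $\lambda\leq\eta$, and $r=2\lambda(\lambda/\eta)^{1/3}$ otherwise. We obtain
$$
\dE\int_{|y|\geq2\eta}d(y)\,dy\leq C\min\bigl(\lambda/\eta,(\eta/\lambda)^{1/3}\bigr).
$$
The integral of this bound with respect to $dt/t$ is at most $C$.
\end{proof}

\subsection*{B.2. A differentiation theorem}
We come back to an arbitrary $\alpha\in(0,1)$.

\begin{lem}\label{LEMDIFF}
Let $G$ be a positive measure on $\dR^p$ with $\int w\,dG<\infty$, whose image by $u\mapsto\theta'u$ has a density $\gamma$. Set $T_t(x)=\int L_t(x-\theta'u,u)G(du)$.
\begin{itemize}
\item[(i)] For almost every $x$, $T_t(x)\to\gamma(x)$ a.s.
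\item[(ii)] Suppose that the image of $wG$ has a square integrable density. Then for almost every $x$, almost surely, $T_n(\wh\theta_n^{\,\prime}u)\to\gamma(x)$ for all $u$ such that $\theta'u=x$.
\end{itemize}
\end{lem}

\begin{proof}
If $\alpha<1/2$, then $T_t=t^{-1}\int_0^tK_{h_s}*\gamma\,ds$ and $|\wh\theta_n^{\,\prime}u-x|\leq h_n$ for large $n$. Both claims follow, since $\sup_{|y-x|\leq h}|K_h*\gamma(y)-\gamma(x)|\to0$ as $h\to0$ at every Lebesgue point.

Assume now that $\alpha\geq1/2$. If $|x|>2\rho\|\theta\|$, the ball $\{\|u\|<\rho\}$ does not contribute to $\gamma$ near $x$. As $B_{1/s}\to0$, its contribution to $T_t$ is $O(1/t)$, uniformly near $x$. Since $\rho$ is arbitrary, we may suppose that $G$ is carried by $\mathcal U$. Then $T_t=T_t\Lambda$, where $\Lambda$ is the image of $G$ by $u\mapsto(\theta'u,u)$.

Call a subset of $[1,\infty)$ small if it has finite measure for $dt/t$. Given a small set and $\eta\in(0,1)$, for all large $t$ we can find $t_-\in[t/(1+\eta),t]$ and $t_+\in[t,(1+\eta)t]$ outside it. As $t\mapsto tT_t(y)$ is nondecreasing, we have for all $y$
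\begin{equation}\label{TAUBER}
(1+\eta)^{-1}T_{t_-}(y)\leq T_t(y)\leq(1+\eta)T_{t_+}(y).
\end{equation}

We begin with (ii). By Lemma \ref{LEMSQUARE} and \eqref{CENTER}, for almost every $x$, almost surely, the sets
$$
\Bigl\{t\geq1:\sup_{|y-x|\leq R\ell_t}|T_t(y)-\gamma(x)|>\eta\Bigr\}
$$
are small for all $R$ and $\eta$. By \eqref{COUPLE}, for large $n$, $|\wh\theta_n^{\,\prime}u-x|\leq\|u\|\ell_t$ for all $t\leq2n$. We apply \eqref{TAUBER} with $t=n$ and $y=\wh\theta_n^{\,\prime}u$, and let $\eta\to0$.

For (i), we use the Calder\'on-Zygmund decomposition of $\gamma^*$ at level $N$, see \cite{STEIN}. It provides disjoint intervals $I$, of total length at most $\|\gamma^*\|_1/N$, such that the mean of $\gamma^*$ on each $I$ is at most $2N$ and $\gamma^*\leq N$ almost everywhere outside them. Define $\Lambda^N$ from $\Lambda$ by moving each point $(z,u)$ with $z\in I$ to $(z',u)$, with $z'$ uniform on $I$. The function $\gamma^*$ associated with $\Lambda^N$ is integrable and bounded by $2N$, so Lemma \ref{LEMSQUARE} applies to $\Lambda^N$. The function $\gamma$ is unchanged outside the intervals.

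Let $O_N$ be the union of the intervals dilated five times about their centers. Lemma \ref{LEMHORM}, with $\eta=|I|$ and $e=z'-z$, gives
$$
\dE\int_{\dR\setminus O_N}\int_1^\infty|T_t\Lambda(x)-T_t\Lambda^N(x)|\,\frac{dt}t\,dx\leq CG(\dR^p).
$$
Combining this with Lemma \ref{LEMSQUARE} and \eqref{CENTER} for $\Lambda^N$, we see that for almost every $x\notin O_N$, almost surely, all the sets $\{t\geq1:|T_t(x)-\gamma(x)|>\eta\}$ are small. Then $T_t(x)\to\gamma(x)$ by \eqref{TAUBER}. This proves (i), because $|O_N|\to0$ as $N\to\infty$.
\end{proof}

\subsection*{B.3. Proof of Theorem \ref{THMLINK}}
Let $V$ be a nonnegative function of $Y$ with $V\leq1+|Y|$, and let $V_k$ be its value at $Y_k$. We use Lemma \ref{LEMDIFF} with $G(du)=\dE[V\rI_{\{X\in du\}}]$, for which
$$
\gamma(x)=\dE[V|\theta'X=x]\,g(x).
$$
It suffices to prove that, for almost every $x$,
\begin{equation}\label{CVSUM}
\lim_{n\to\infty}\frac1n\sum_{k=1}^nW_k(x)V_k=\gamma(x)\hspace{1cm}\text{a.s.}
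\end{equation}
Indeed, \eqref{CVLINK} then follows from the choices $V=1$, $Y^+$ and $Y^-$.

Let $(\cF_n)$ be the filtration generated by the observations, and set
\begin{align*}
r_k(x)&=\dE[W_k(x)V_k|\cF_{k-1}]=\int K_{h_k}(x-\wh\theta_{k-1}^{\,\prime}v)\,G(dv),\\
\tau_s(x)&=\int K_{h_s}(x-\theta'v-v'B_{1/s})\,G(dv).
\end{align*}
For $k\geq2$ and $k-1\leq s\leq k$, we have $\|K_{h_k}-K_{h_s}\|_1\leq C/k$. In addition, $\|K_h(\cdot-e)-K_h\|_1\leq C(|e|/h)^\delta$. Hence \eqref{COUPLE} gives $\|r_k-\tau_s\|_1=O(k^{-2\kappa\delta})$ a.s., uniformly in $s$. For almost every $x$, the series $\sum_kk^{-1}\int_{k-1}^k|r_k(x)-\tau_s(x)|ds$ is thus a.s. finite. As $T_n=n^{-1}\int_0^n\tau_s\,ds$, Kronecker's lemma and Lemma \ref{LEMDIFF} yield
\begin{equation}\label{CVDRIFT}
\lim_{n\to\infty}\frac1n\sum_{k=1}^nr_k(x)=\gamma(x)\hspace{1cm}\text{a.s.}
\end{equation}

We conclude by truncation, as in the case of an observed regressor \cite{WALK}. Let $\overline V_k=V_k\rI_{\{V_k\leq k^{1-\alpha}\}}$. Then
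\begin{gather*}
\int\sum_k\dP\bigl(W_k(x)V_k\neq W_k(x)\overline V_k\bigr)dx\leq2A\sum_kk^{-\alpha}\,\dP(V>k^{1-\alpha})\leq C\dE[V],\\
\int\sum_k\frac{\dE[W_k^2(x)\overline V_k^2]}{k^2}\,dx=\|K\|_2^2\sum_kk^{\alpha-2}\,\dE\bigl[V^2\rI_{\{V\leq k^{1-\alpha}\}}\bigr]\leq C\dE[V].
\end{gather*}
By the Borel-Cantelli lemma, the martingale convergence theorem and Kronecker's lemma, for almost every $x$ the average in \eqref{CVSUM} differs by $o(1)$ from
$$
\frac1n\sum_{k=1}^n\dE[W_k(x)\overline V_k|\cF_{k-1}].
$$
By \eqref{CVDRIFT}, the upper limit of this quantity is at most $\gamma(x)$. By \eqref{CVDRIFT} applied to $V\rI_{\{V\leq N\}}$, its lower limit is at least $\dE[V\rI_{\{V\leq N\}}|\theta'X=x]g(x)$. Letting $N\to\infty$, we obtain \eqref{CVSUM}. \hfill$\square$

\subsection*{B.4. Proof of Theorem \ref{THMPRED}}
We keep the same notation and write $x=\theta'u$ and $x_n=\wh\theta_n^{\,\prime}u$. We have to prove \eqref{CVSUM} with $W_k(x_n)$ in place of $W_k(x)$. The density of the image of $wG$ has squared $L^2$ norm at most $\|g\|_\infty\dE[V^2w(X)^2]$, so part (ii) of Lemma \ref{LEMDIFF} applies.

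Let $K^+$ be a Lipschitz probability density with compact support, positive on $[-2A,2A]$, and let $\tau_s^+$ be defined as $\tau_s$ with $K^+$ in place of $K$. We split the integrals defining $r_k$ and $\tau_s$ at $\|v\|=k^\kappa$. We use \eqref{COUPLE} and the Lipschitz property of $K$ below this level, and the moment assumptions above it. Almost surely, for large $k$, all $s\in[k-1,k]$ and all $y$, we get
$$
|r_k(y)-\tau_s(y)|\leq Ck^{-\kappa}\bigl(1+\tau_s^+(y)\bigr).
$$
Lemma \ref{LEMDIFF}, applied to both $K$ and $K^+$, shows that for almost every $u$,
\begin{equation}\label{CVDRIFT2}
\lim_{n\to\infty}\frac1n\sum_{k=1}^nr_k(x_n)=\gamma(x)\hspace{1cm}\text{a.s.}
\end{equation}

Let $\nu=(1-\alpha)/3$ and redefine $\overline V_k=V_k\rI_{\{V_k\leq k^\nu\}}$. Then $\overline V_k=V_k$ for large $k$ a.s., and $h_k^{-1}\dE[V_k-\overline V_k]\to0$. It remains to show that $P_n(x_n)=o(n)$ a.s., where
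$$
P_n(y)=\sum_{k=1}^n\bigl(W_k(y)\overline V_k-\dE[W_k(y)\overline V_k|\cF_{k-1}]\bigr).
$$
Up to time $n$, this martingale has increments bounded by $b=Cn^{\alpha+\nu}$, and its predictable quadratic variation is at most $b\sum_{k\leq n}r_k(y)$. Freedman's inequality \cite{FRE} bounds by $2\exp(-z^2/(2v+2bz))$ the probability that $|P_n(y)|\geq z$ while this variation is at most $v$. Hence, for each $\eta>0$, there is $c>0$ such that
$$
\dP\Bigl(|P_n(y)|\geq\eta n,\ \sum_{k=1}^nr_k(y)\leq n^{1+\nu}\Bigr)\leq2\exp(-cn^\nu).
$$
Almost surely, for large $n$, this event occurs at no point of a grid of mesh $n^{-4}$ of $[x-1,x+1]$. The functions $P_n$ and $\sum_{k\leq n}r_k$ are Lipschitz with constant $Cn^4$. Considering the grid point closest to $x_n$ and using \eqref{CVDRIFT2}, we obtain $|P_n(x_n)|\leq\eta n+C$ for large $n$. \hfill$\square$

\section*{Appendix C}
\begin{center}{\small PROOF OF THEOREM \ref{THMBATCH}}\end{center}
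\setcounter{section}{3}\setcounter{equation}{0}

Write $X=(Z,U,S)$, where $U\in\dR^{q-1}$ is Gaussian and $S\in\{-1,1\}^{p-q}$. Any vector is split accordingly as $v=(v^1,v^U,v^S)$. We treat the two problems together. In the link problem, we set $x_n=x$ and $y=x/\mu$. In the prediction problem, we set $x_n=\wh\theta_n^{\,\prime}u$ and $y=u^1$. In both cases the target of $\wt f_n(x_n)$ is $F(y)$. Constants may now depend on $F$ and on $x$ or $u$.

\subsection*{C.1. Reduction to an average of $F$}
For $i=0,1$, almost surely,
$$
\frac1n\sum_{k=1}^n\Bigl(K_{h_k}(z-\vartheta'X_k)Y_k^i-\dE[K_{h_k}(z-\vartheta'X)Y^i]\Bigr)\longrightarrow0
$$
uniformly on compact sets of pairs $(z,\vartheta)$ with $\vartheta^1\neq0$. To see this, discard the terms with $|Y_k|+\|X_k\|>\log n$. There are a.s. none for large $n$, and the expectations change by $o(1)$. The remaining terms are bounded by $C\log n/h_n$. Their variances are at most $C(\log n)^2/h_n$, because $\vartheta'X$ has a bounded density, and they are Lipschitz in $(z,\vartheta)$ with constant $Cn^3$. Bernstein's inequality on a grid of mesh $n^{-4}$ gives the claim. The same proof works with $h_n$ in place of $h_k$.

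Let $\zeta_n$ be independent of $X$, with density $n^{-1}\sum_{k\leq n}K_{h_k}$, or $K_{h_n}$ for the second version of $\wt f_n$. This density is bounded by $C/h_n$, and $\dE|\zeta_n|\leq Ch_n$. By a change of variable in the integral over $Z$, the average of the above expectations equals
$$
\frac1{|\vartheta^1|}\,\dE\Bigl[(F^i\varphi_1)\Bigl(\frac{z-U'\vartheta^U-S'\vartheta^S-\zeta_n}{\vartheta^1}\Bigr)\Bigr].
$$
For $\sigma\in\{-1,1\}^{p-q}$, set
$$
\Xi_{n,\sigma}=\frac{x_n-U'\wh\theta_n^{\,U}-\sigma'\wh\theta_n^{\,S}-\zeta_n}{\wh\theta_n^{\,1}}.
$$
We denote by $\dE^*$ and $\dP^*$ integration over $(U,\zeta_n)$, the sample being fixed. As $\dE^*|\Xi_{n,\sigma}-y|\to0$ and $\varphi_1$ is continuous and positive, we obtain that a.s., for all $x$ and $u$,
\begin{equation}\label{REDUC}
\wt f_n(x_n)=2^{q-p}\sum_\sigma\dE^*[F(\Xi_{n,\sigma})]+o(1).
\end{equation}

Let $b_\sigma=-(y,0,\sigma)/\mu$ in the link problem and $b_\sigma=(0,0,u^S-\sigma)/\mu$ in the prediction problem. Define the center and the width
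$$
\beta_s=y+b_\sigma'B_s\hspace{1cm}\text{and}\hspace{1cm}\rho_s=s^\alpha+\|B_s^U\|.
$$
For $1/(n+1)\leq s\leq1/n$, Lemma \ref{LEMSIR} gives $\wh\theta_n=\theta+B_s+o(h_n)$, and we also have $\|B_s\|^2=o(h_n)$. Expanding $1/\wh\theta_n^{\,1}$, we find that for large $n$ and all such $s$,
\begin{equation}\label{SHAPE}
\Xi_{n,\sigma}\ \text{has a density bounded by}\ C/\rho_s,\hspace{1cm}\dE^*|\Xi_{n,\sigma}-\beta_s|\leq C\rho_s.
\end{equation}

\subsection*{C.2. Convergence}
By the theorems of Lebesgue, Lusin and Egorov, $\dR$ is, up to a null set, a countable union of compact sets $Q$ such that the restriction of $F$ to $Q$ is continuous and
\begin{equation}\label{EGOROV}
\lim_{r\to0}\ \sup_{z\in Q}\frac1r\int_{-r}^r|F(z+e)-F(z)|\,de=0.
\end{equation}
Fix such a set $Q$, a point $y\in Q$ and a vector $\sigma$. Suppose that
\begin{equation}\label{CLOSE}
\dist(\beta_s,Q)\leq\rho_s\hspace{1cm}\text{for all small }s.
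\end{equation}
Let $s=1/n$ and let $z_n$ be a point of $Q$ closest to $\beta_s$. By \eqref{SHAPE}, for any $R>0$,
$$
\dE^*|F(\Xi_{n,\sigma})-F(z_n)|\leq\frac C{\rho_s}\int_{-R\rho_s}^{R\rho_s}|F(z_n+e)-F(z_n)|\,de+\frac CR.
$$
Since $z_n\to y$, it follows from \eqref{EGOROV} that $\dE^*[F(\Xi_{n,\sigma})]\to F(y)$. By \eqref{REDUC}, it is therefore enough to prove that \eqref{CLOSE} holds a.s. for almost every $y\in Q$. This is obvious if $b_\sigma=0$, which settles the prediction problem for $q=p$.

Assume that $b_\sigma\neq0$, and let $I$ run over the bounded components of $\dR\setminus Q$. Following Marcinkiewicz \cite[Chapter I]{STEIN}, observe that the function
$$
y\longmapsto\sum_I\min\Bigl(1,\frac{|I|^2}{\dist(y,I)^2}\Bigr)
$$
has integral at most $5\sum_I|I|<\infty$. We may thus suppose that it is finite at $y$, and that $y$ is not an endpoint of a component of $\dR\setminus Q$. Let $\mathcal A_I$ be the event that $\beta_s\in I$ and $\rho_s\leq|I|$ for some $s\leq1$. As $\beta_s\to y$, the failure of \eqref{CLOSE} implies that infinitely many $\mathcal A_I$ occur. By the Borel-Cantelli lemma, it suffices to check that
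\begin{equation}\label{HIT}
\dP(\mathcal A_I)\leq\frac{C|I|^2}{\dist(y,I)^2}.
\end{equation}

If $\alpha\leq1/2$, the condition $\rho_s\leq|I|$ forces $s\leq|I|^2$, and \eqref{HIT} follows from Doob's inequality. If $q\geq4$, then $b_\sigma'B$ and three coordinates of $B^U$ form a nondegenerate Brownian motion in $\dR^4$. On $\mathcal A_I$, it hits a fixed ball of radius $2|I|$ whose center is at distance at least $\dist(y,I)$ from the origin. A standard Brownian motion in $\dR^4$ hits a ball of radius $r$, centered at distance $d>r$, with probability $r^2/d^2$. This gives \eqref{HIT}, and proves that the conditions in (a) and (b) are sufficient.

\subsection*{C.3. Divergence}
Assume that $\alpha>1/2$ and $q\leq3$. Let $\Pi=\{v\in\dR^p:v^U=0\}$ and let $\cW$ be a standard Brownian motion in $\dR^p$. Denote by $\mathcal B(j,\eta,T)$ the event that, for some ball of $\Pi$ of radius $j$, every point of the ball lies within distance $\eta$ of $\{\cW_s:1\leq s\leq T\}$. We claim that
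\begin{equation}\label{SWEEP}
\lim_{T\to\infty}\dP(\mathcal B(j,\eta,T))=1.
\end{equation}
Indeed, $\cW^U$ has dimension at most $2$. By recurrence, there is an infinite sequence of finite stopping times, larger than $1$ and at least $1$ apart, at which $\|\cW^U\|\leq\eta/2$. During the unit of time following each of them, the increments of $\cW$ pass within $\eta/2$ of every point of the centered ball of radius $j$ with a fixed positive probability. These trials are independent, whence \eqref{SWEEP}.

We construct $F$ by induction, starting from a small $\delta_1>0$. Given $\delta_j$, choose $T_j\geq1$ such that $\dP(\mathcal B(j,\delta_j/j,T_j))\geq1-2^{-j}$. Since $2\alpha>1$, we can then choose $0<\lambda_j\leq2^{-j}$ such that
\begin{equation}\label{CHOICE}
(T_j\lambda_j^2)^\alpha\leq\delta_j\lambda_j/j.
\end{equation}
Set $\delta_{j+1}=\delta_j\lambda_j^3$ and
$$
E_j=\{z\in\dR:\dist(z,\lambda_j\dZ)\leq\delta_j\lambda_j\}.
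$$
The set $E_j$ has measure at most $4\delta_j$ in any unit interval. If there is a largest $j$ such that $z\in E_j$, let $F(z)=j\bmod2$. Otherwise, let $F(z)=\rI_{\{z>0\}}$. As $F$ takes its values in $\{0,1\}$, the number $\mu$ is a positive multiple of $\dE[ZF(Z)]$. This expectation differs from $\dE[Z^+]$ by at most an absolute constant times $\delta_1$. Hence $F$ is admissible for $\delta_1$ small enough.

By \eqref{PSI}, the matrix $\Delta$ is diagonal in model (M), so $\Delta^{1/2}$ preserves $\Pi$. We apply the Borel-Cantelli lemma to the events $\mathcal B(j,\delta_j/j,T_j)$ for the standard Brownian motions $(\lambda_j^{-1}\Delta^{-1/2}B_{\lambda_j^2s})_{s\geq0}$. Almost surely, for all large $j$, there is a ball of $\Pi$ of radius $cj\lambda_j$, with $c>0$ fixed, in which every point $v$ satisfies
\begin{equation}\label{VISIT}
\|B_s-v\|\leq C\delta_j\lambda_j/j\hspace{1cm}\text{for some }s\in[\lambda_j^2,T_j\lambda_j^2].
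\end{equation}

Consider the link problem, with $y\neq0$. The points $v\in\Pi$ such that
$$
y-yv^1/\mu\in\lambda_j\dZ\hspace{1cm}\text{and}\hspace{1cm}v^S/\mu\in\lambda_j\dZ^{p-q}
$$
form a translate of $\lambda_j$ times a fixed lattice of $\Pi$. For large $j$, the ball contains one of them, and it satisfies $y+b_\sigma'v\in\lambda_j\dZ$ for all $\sigma$. Take $s$ as in \eqref{VISIT} and $n_j=\lfloor1/s\rfloor$, which tends to infinity. By \eqref{CHOICE} and \eqref{VISIT},
$$
\lambda_j^2\leq\rho_s\leq C\delta_j\lambda_j/j\hspace{1cm}\text{and}\hspace{1cm}\dist(\beta_s,\lambda_j\dZ)\leq C\delta_j\lambda_j/j.
$$
We deduce from \eqref{SHAPE} that $\dP^*(\Xi_{n_j,\sigma}\notin E_j)\leq C/j$ and that
$$
\dP^*\Bigl(\Xi_{n_j,\sigma}\in\bigcup_{i>j}E_i\Bigr)\leq C\lambda_j^{-2}\delta_{j+1}+\dP^*(|\Xi_{n_j,\sigma}-y|>1)\longrightarrow0.
$$
Consequently,
\begin{equation}\label{PARITY}
\dE^*[F(\Xi_{n_j,\sigma})]=(j\bmod2)+o(1).
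\end{equation}
Together with \eqref{REDUC}, this proves \eqref{DIVLINK}. The almost sure event that we used does not depend on $x$.

Consider finally the prediction problem with $q<p$, and denote by $u^p$ and $v^p$ the last coordinates of $u$ and $v$. We now choose $v$ in the ball such that $y+2u^pv^p/\mu$ and all the other coordinates of $v/\mu$ belong to $\lambda_j\dZ$. Then $y+b_\sigma'v\in\lambda_j\dZ$ whenever the last coordinate of $\sigma$ is $-u^p$, so \eqref{PARITY} holds for half of the vectors $\sigma$. By \eqref{REDUC}, the upper limit of $\wt f_n(x_n)$ is at least $1/2$ and its lower limit is at most $1/2$. As $F(y)\in\{0,1\}$, we obtain \eqref{DIVPRED}. \hfill$\square$

\end{document}
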